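# Prediction-Aware Energy Generation Scheduling in Microgrids: The Optimal Deterministic Ratio for Large Generators and Tight Asymptotics for All Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

A microgrid operator must decide online when to run a fast-responding local generator that has a startup cost. When the next $w$ slots are predicted exactly, the best previous deterministic guarantee is that of CHASEpp, due to Menati, Chau and Chen, and it does not meet their lower bound. We close the gap for every $w$, provided that one slot at full load and peak price saves at least the startup cost. The optimal algorithm is a threshold rule governed by one nondecreasing curve. Its ratio is characterized by a fixed-point iteration and can be computed to any accuracy. If $n$ such slots are needed to recover the startup cost, the same algorithm has an excess ratio within a factor $1+2(n-1)/(w+1)$ of the optimum. For every capacity, we determine the optimal ratio up to $O(w^{-2})$; its excess over 1 is asymptotically half that of the CHASEpp bound. Finally, for every capacity and every $w\ge1$, we strictly improve that bound whenever it is better than the ratio of never using the generator.

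## 1 Introduction

Local generation can be cheaper than the external grid, but starting a generator is costly and net demand is volatile. Forecasts cover only a short period. An online scheduler must therefore use its prediction window well and remain safe against whatever follows it.

Lu et al. [2] introduced competitive algorithms for this problem. Menati, Chau and Chen [1] improved the guarantee with CHASEpp and also proved a lower bound. In their experimental setting, they report gaps of 9% with three hours of prediction and 22% with ten hours.

Let $\beta$ be the startup cost, $c$ the running cost per slot, and $\gamma$ the ratio of the marginal generation cost to the peak external price. Let $n$ be the least number of slots in which the generator can save $\beta$. Write $R^*$ for the optimal deterministic competitive ratio. Our contributions are the following.

1. We design an algorithm, GUARD, whose ratio $\bar R$ does not depend on the capacity. It is **exactly optimal when $n=1$**, for every window size. For all $n$,
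$$1+\frac{\bar R-1}{1+2(n-1)/(w+1)}\le R^*\le \bar R .$$
The result extends to several generators that differ only in capacity.

2. We give a closed-form guarantee for $c(w+1)\ge\beta$, together with an explicit lower bound. For every capacity and all fixed system parameters, they yield
$$R^*=1+\frac{(1-\gamma)\beta}{2cw}+O(w^{-2}).$$
The bound of [1] is $1+(1-\gamma)\beta/(cw)+O(w^{-2})$.

3. For every capacity and every $w\ge 1$, an explicit variant strictly improves the bound of [1] whenever that bound beats never using the generator. For $\gamma=0$ and $n=1$, we also find the window needed for any ratio in $[2,3)$, to within two slots.

We do not determine $R^*$ exactly when $n>1$.

## 2 Related Work

Without prediction, CHASE [2] attains $\min\{3-2\alpha,1/\alpha\}$, where $\alpha$ is defined in Sec. 3. The same paper gives a look-ahead version, CHASElk, and a layering method for identical generators. CHASEpp [1] adds a scalar threshold on the benefit visible in the window and allows unequal capacities. We know of no later improvement of its deterministic guarantee. Hajiesmaili et al. [3] study randomization and interval predictions.

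Look-ahead has also been studied for data centers. Lu, Chen and Andrew [4] obtain optimal ratios when all demand must be served by active servers, so there is no external supply to choose instead. Albers and Quedenfeld [5] show that a finite window does not improve the worst-case ratio for unrestricted convex operating costs. Averaging fixed horizon control [6] and regularization with look-ahead [7] use continuous decisions.

Several of our ingredients are established ideas. Maintaining a prescribed ratio and then minimizing it is the principle of CR-Pursuit [8]. Committing to a plan for a whole window appears in fixed horizon control [6]. Work functions, and potentials on them, are standard for task systems [9, 10]. Our contribution is the reduction of the look-ahead game, whose state contains the entire window, to a potential in one real variable. This reduction loses nothing when $n=1$.

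| Reference | Starting rule | Relation to the optimum for $w\ge1$ |
|---|---|---|
| Lu et al. [2] | The offline optimum is known to be on | No matching lower bound |
| Menati et al. [1] | As above, plus a scalar threshold | A gap remains |
| This work | Accumulated balance against a curve | Exact for $n=1$; asymptotically tight for all $n$ |

## 3 Energy Generation Scheduling Problem

### 3.1 System Model

We use the fast-responding model of [1, 2]. The input in slot $t$ is $\sigma(t)=(a(t),h(t),p(t))$. Its components are the nonnegative electricity demand, heat demand and grid price, with $p(t)\le p_{\max}$. External heat costs $c_g$ per unit.

The generator has capacity $L$, startup cost $\beta>0$, running cost $c>0$ per slot (written $c_m$ in [1]) and marginal cost $c_o\ge0$. Each unit of output also supplies $\eta$ units of heat. Put
$$P=p_{\max}+\eta c_g,\qquad \gamma=\frac{c_o}{P},\qquad \alpha=\frac{c_o+c/L}{P},\qquad b=L(P-c_o)-c,\qquad n=\Big\lceil\frac\beta b\Big\rceil .$$
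We assume $b>0$, since otherwise the generator is never useful. Thus $0\le\gamma<\alpha<1$. We read $1/\gamma$ as $\infty$ when $\gamma=0$.

### 3.2 Problem Formulation

With status $y\in\{0,1\}$, a slot costs
$$\psi(\sigma,y)=cy+\min_{0\le u\le\min\{a,Ly\}}\big\{c_ou+p(a-u)+c_g(h-\eta u)^+\big\}.$$
Starting from $y_0=0$, the goal is to minimize
$$\mathrm{Cost}(y)=\sum_t\big(\psi(\sigma(t),y_t)+\beta(y_t-y_{t-1})^+\big).$$

When choosing $y_t$, an online algorithm knows the input through slot $t+w$. We write $W=w+1$. The horizon is not announced in advance, and we pad the input with zero demand after it.

An algorithm is *$R$-competitive* if $\mathrm{Cost}\le R\cdot\mathrm{OPT}$ on every input. The optimal ratio $R^*$ is the infimum of such $R$ over deterministic algorithms.

Let $\delta_t=\psi(\sigma(t),0)-\psi(\sigma(t),1)$.

**Lemma 1** (cf. [2]). *We have $-c\le\delta_t\le b$ and $\psi(\sigma(t),0)\ge(\delta_t+c)/(1-\gamma)$. Every value of $\delta_t$ in $[-c,b]$ is realized by an input for which the last inequality is an equality.*

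Any surplus in that inequality adds the same amount to every schedule. Our algorithms use only $\delta$, so we assume equality from now on. Zero demand corresponds to $\delta_t=-c$. The lemma also gives $\psi(\sigma,1)\ge\alpha\psi(\sigma,0)$, so staying off is $1/\alpha$-competitive.

## 4 Preliminary on Offline and Online Solutions

### 4.1 Optimal Offline Cost

Following [2], up to a shift by $\beta$, set $z_0=0$ and
$$z_t=\min\{\beta,\max\{0,z_{t-1}+\delta_t\}\}.$$
The amounts cut off are the *overshoot* $o_t=(z_{t-1}+\delta_t-\beta)^+$ and the *undershoot* $\ell_t=(-z_{t-1}-\delta_t)^+\le c$. A time with $z_t=0$ is a *reset*.

Define the *regret* and the *credit* of slot $t$ by
$$r_t=z_{t-1}(y_t-y_{t-1})^++(\beta-z_{t-1})(y_{t-1}-y_t)^++(1-y_t)o_t+y_t\ell_t,$$
$$\chi_t=c-\ell_t+\gamma o_t .$$
Both are nonnegative. A subscript $t$ on Cost or OPT refers to the first $t$ slots.

**Lemma 2.** *For every schedule,*
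$$(1-\gamma)\,\mathrm{OPT}_t=z_t+\sum_{j\le t}\chi_j,\qquad \mathrm{Cost}_t-\mathrm{OPT}_t=y_t(\beta-z_t)+\sum_{j\le t}r_j .$$

Lemmas 1 and 2 are proved in Appendix A.

### 4.2 Online Algorithm With Prediction

In our notation, Theorems 1 and 2 of [1] give CHASEpp the bound
$$R_{\rm pp}=1+(1-\gamma)\max_{q\in\{0,cw\}}\frac{2\beta-q}{\beta(1+c/b)+2cw-q+\gamma\lambda^*}.\tag{1}$$
For $w\ge1$, its threshold $\lambda^*$ satisfies
$$0\le\lambda^*\le\beta,\qquad \frac{cw+\lambda^*}{cw+\gamma\lambda^*}\le R_{\rm pp}.\tag{2}$$
The final guarantee in [1] is $\min\{R_{\rm pp},1/\alpha\}$. We use (1) and (2) only for comparison.

## 5 A New Prediction-Aware Online Algorithm

### 5.1 Intuitions

Two observations guide the design.

- By Lemma 2, starting at level $z$ incurs regret $z$. Waiting until the offline decision is certain can raise this regret to $\beta$. It can be better to start earlier.
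- The risk that an algorithm can afford depends on its past. It should keep an account of regret and credit.

Fix a target $R\in(1,1/\gamma)$ and set
$$\mu=\frac{R-1}{1-\gamma},\qquad g=\mu c,\qquad\theta=1-\mu\gamma\in(0,1].$$
The *balance* is $F_t=\sum_{j\le t}(r_j-\mu\chi_j)$. Lemma 2 gives
$$\mathrm{Cost}_t-R\cdot\mathrm{OPT}_t=F_t+y_t(\beta-z_t)-\mu z_t.\tag{3}$$
It therefore suffices to have $y_t=0$ and $F_t\le0$ at arbitrarily late times.

### 5.2 Algorithm Description

A *curve* is a nondecreasing function $A:[0,\beta]\to[0,\infty)$ with $A(0)=0$. The value $A(z)$ is the reserve needed to face an unknown future with the generator off at level $z$.

> **Algorithm 1: GUARD$(R,A)$.** At time $s$, unless slot $s+1$ is already committed:
> 1. Let $e$ be the first reset in $s+1,\dots,s+W$, or $e=s+W$ if there is none.
> 2. Compute the balance $F_e$ that results from being off in slots $s+1,\dots,e$.
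> 3. If $F_e+A(z_e)\le0$, commit to being off in these slots. Otherwise set $y_{s+1}=1$.

## 6 Performance Analysis

### 6.1 Competitive Ratio

It turns out that only inputs with one jump followed by a monotone descent need to be checked.

**Definition 1.** A *pulse from $z$* consists of a number $U\in[0,z]$ and a sequence $x_1\ge x_2\ge\cdots$ such that:

- $0<x_1\le\beta$, and $U=0$ unless $x_1=\beta$;
- $x_t-x_{t+1}\le c$ for all $t$;
- there is a first index $m$ with $x_m\le0$, and $x_{t+1}=x_t-c$ for $t\ge m$.

Extend a curve by $A(x)=-\mu x$ for $x<0$. For a pulse, put $\varphi_t=A(x_t)-gt$ and
$$V_0=\theta U+\varphi_W,\qquad V_s=z-\mu\gamma U+\beta-x_s+\varphi_{s+W}\quad(s\ge1).\tag{4}$$
Here $U$ represents the overshoot of the jump. The quantity $V_s$ is the change in balance, plus the final reserve, if the generator runs for $s$ slots and then stays off for $W$ slots. Define
$$(\mathcal TA)(z)=\sup_{\text{pulses from }z}\ \min_{0\le s<m}V_s .$$

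**Theorem 1.** *If a curve satisfies $\mathcal TA\le A$, then GUARD$(R,A)$ is $R$-competitive for every capacity.*

*Sketch of Proof.* Suppose the test in step 3 fails at every time up to the next reset. Replace the trajectory of $z$ by its future running maximum. This gives a pulse that violates $\mathcal TA\le A$. Appendix B has the full proof. ∎

### 6.2 The Optimal Threshold Curve

Starting from $A_0\equiv0$, iterate
$$A_{k+1}=\max\{A_k,\mathcal TA_k\}.\tag{5}$$
We *reject* $R$, and stop, as soon as $A_k(0)>0$. If this never happens, we *accept* $R$. The iteration does not involve $L$. The following is our main result.

**Theorem 2.** *There is $\bar R\in(1,1/\gamma)$, depending only on $\beta,c,\gamma,w$, such that $R\in(1,1/\gamma)$ is accepted if and only if $R\ge\bar R$. For $R=\bar R$, the iteration converges pointwise to a curve $A^*$, and GUARD$(\bar R,A^*)$ is $\bar R$-competitive for every capacity. Moreover,*
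$$1+\frac{\bar R-1}{1+2(n-1)/(w+1)}\le R^*\le\bar R.\tag{6}$$
*In particular, if $L\ge(\beta+c)/(P-c_o)$, then $R^*=\bar R$ and GUARD is an optimal deterministic algorithm.*

The ratio can be approximated without enumerating prediction windows.

**Proposition 1.** *Let $M$ be a positive integer such that $c$ is a multiple of $\beta/M$. Run (5) with $z,U,x_t$ restricted to multiples of $\beta/M$. Rejection implies $\bar R>R$, and acceptance implies $\bar R\le(1+1/M)^2R$. If $\mu$ and $\gamma$ are multiples of $1/K$ for an integer $K$, the test takes a number of arithmetic operations polynomial in $M$, $K$ and $cM/\beta$.*

*Proof.* Both statements are proved in Appendix C. ∎

### 6.3 Explicit Ratios

For long windows, a linear curve suffices.

**Theorem 3.** *Suppose $\kappa=\beta/(c(w+1))\le1$, and let*
$$R=\sqrt{1+\kappa+\gamma^2\kappa^2/4}-\gamma\kappa/2 .$$
*Then GUARD with $A(z)=\theta z$ is $R$-competitive for every capacity. In particular, $\bar R\le R$.*

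*Proof.* See Appendix D. ∎

For short windows and small capacities, it helps to use the limit $\delta_t\le b$. Put
$$\zeta=\min\{1,\mu\}\,cw,\qquad B(z)=\beta-\zeta-\mu z .$$

> **Algorithm 2: GUARDlin$(R)$.** After each reset:
> 1. At each time $s$, look for $t\in(s,s+W]$ such that $(s,t]$ contains no reset, $z_t\ge\zeta$, and running in slots $s+1,\dots,t$ gives $F_t+B(z_t)\le0$. If there is none, stay off in slot $s+1$.
> 2. If there is one, run through slot $t$. Continue until the first time $s'\ge t$ at which the next reset $m$ satisfies $m\le s'+W$.
> 3. Run through the last maximizer of $z$ on $[s',m)$. Then stay off through slot $m$.

**Theorem 4.** *Let $1<R<1/\alpha$, and define $\nu=g/b$, $S=(2-\mu-\nu)\beta-\zeta$ and*
$$\xi=\min\Big\{\min\{\nu,\theta-\nu\}(bW-S),\ \tfrac12(\theta-\nu)(\beta-S),\ (\theta-\nu)(\beta-\zeta)\Big\}.$$
*If $\xi\ge0$ and $0\le S\le gW/\theta+\xi$, then GUARDlin$(R)$ is $R$-competitive. Whenever $w\ge1$ and $R_{\rm pp}<1/\alpha$, these conditions hold for some $R<R_{\rm pp}$.*

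*Proof.* See Appendix E. ∎

When $\gamma=0$, the optimum for short windows can be written out. For $1\le\mu<2$, let
$$N_k=\sum_{j=0}^k\mu^j-\mu^{k+1},\qquad D_k=\sum_{j=0}^k(j+1)\mu^j+k\mu^{k+1},\qquad\Omega(\mu)=\sup_{k\ge1}\frac{N_k}{D_k}.$$

**Theorem 5.** *Let $\gamma=0$ and $2\le R<3$. If $cw\ge\beta\,\Omega(R-1)$, then $\bar R\le R$. If $c(w+2)<\beta\,\Omega(R-1)$, then $\bar R>R$.*

*Proof.* See Appendix F. ∎

## 7 Multiple Generator Scenario

As in [1], consider generators with capacities $L_1\ge\dots\ge L_N$ and common $\beta,c,c_o,\eta$. We use the layering idea of [1, 2], in which larger generators serve lower layers.

**Theorem 6.** *Running GUARD$(\bar R,A^*)$ on each layer is $\bar R$-competitive. The optimal deterministic ratio satisfies (6), with $n$ computed from $L_1$. It equals $\bar R$ if $L_1\ge(\beta+c)/(P-c_o)$.*

*Proof.* See Appendix G. ∎

## 8 Lower Bound of the Competitive Ratio

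The lower bound in [1] is stated in the limit of vanishing slot length. The following bounds hold in the slotted model itself.

**Theorem 7.** *For every capacity and every $w\ge0$:*

*(a) If $R$ is rejected, then $R^*>1+\dfrac{R-1}{1+2(n-1)/W}$.*

*(b) $R^*\ge1+\dfrac{(1-\gamma)\beta}{2c(w+2n)+2\beta}$.*

*Sketch of Proof.* For (a), the adversary plays a pulse until the algorithm is first off. It completes the window already shown and then starts a new pulse. The iterates (5) tell it which pulse to choose. For (b), it holds $z$ at $\beta/2$ for a full window and then moves against the algorithm. Appendix H has the full proofs. ∎

Theorem 3 and Theorem 7(b) give the following.

**Corollary 1.** *For all fixed system parameters, as $w\to\infty$,*
$$R^*=1+\frac{(1-\gamma)\beta}{2cw}+O(w^{-2}),\qquad\frac{R_{\rm pp}-1}{R^*-1}\to2 .$$

## 9 Numerical Comparison

The table lists the normalized window $cw/\beta$ at which each guarantee reaches a target ratio. It evaluates the formulas above for $\gamma=0$ and $n=1$, in the limit $c/\beta\to0$. We have not run trace-driven experiments.

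| Target ratio | CHASEpp, by (1) | This work | Status |
|---|---|---|---|
| 2.5 | 0.2 | $11/140\approx0.079$ | Optimal (Theorem 5) |
| 2 | 0.5 | 0.25 | Optimal (Theorem 5) |
| 1.25 | 3.5 | $16/9\approx1.78$ | Sufficient (Theorem 3) |
| 1.1 | 9.5 | $100/21\approx4.76$ | Sufficient (Theorem 3) |

## 10 Conclusion and Future Work

One threshold curve makes optimal deterministic use of an exact prediction window when the generator can recover its startup cost in one slot. For every other capacity, the same rule has an asymptotically optimal excess ratio as the window grows. The exact ratio for $n>1$ and finite $w$ remains open. Randomized algorithms and noisy predictions are natural next cases for the pulse reduction.

## References

[1] A. Menati, S. C.-K. Chau, M. Chen. Competitive prediction-aware online algorithms for energy generation scheduling in microgrids. ACM e-Energy, 2022. arXiv:2205.12168.

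[2] L. Lu, J. Tu, C.-K. Chau, M. Chen, X. Lin. Online energy generation scheduling for microgrids with intermittent energy sources and co-generation. ACM SIGMETRICS, 2013. arXiv:1211.4473.

[3] M. H. Hajiesmaili, C.-K. Chau, M. Chen, L. Huang. Online microgrid energy generation scheduling revisited: The benefits of randomization and interval prediction. ACM e-Energy, 2016.

[4] T. Lu, M. Chen, L. L. H. Andrew. Simple and effective dynamic provisioning for power-proportional data centers. IEEE Trans. Parallel and Distributed Systems, 2013.

[5] S. Albers, J. Quedenfeld. Optimal algorithms for right-sizing data centers. ACM SPAA, 2018. Extended version: arXiv:1807.05112.

[6] M. Lin, Z. Liu, A. Wierman, L. L. H. Andrew. Online algorithms for geographical load balancing. IGCC, 2012.

[7] M. Shi, X. Lin, L. Jiao. Combining regularization with look-ahead for competitive online convex optimization. IEEE INFOCOM, 2021.

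[8] Q. Lin, H. Yi, J. Pang, M. Chen, A. Wierman, M. Honig, Y. Xiao. Competitive online optimization under inventory constraints. ACM SIGMETRICS, 2019. arXiv:1901.09161.

[9] A. Borodin, N. Linial, M. Saks. An optimal on-line algorithm for metrical task system. J. ACM, 1992.

[10] A. Borodin, R. El-Yaniv. *Online Computation and Competitive Analysis.* Cambridge University Press, 1998.

## Appendix A. Proofs of Lemmas 1 and 2

*Lemma 1.* Let $u$ be the optimal output when the generator is on, and let $v=pu+c_g\min\{\eta u,h\}$. Then $\delta+c=v-c_ou$. This is nonnegative because zero output is feasible. We have $v\le Pu\le PL$ and $v\le\psi(\sigma,0)$, so
$$\delta+c\le(1-\gamma)v\le(1-\gamma)\min\{PL,\psi(\sigma,0)\}.$$
For equality, take $p=p_{\max}$, $a=(\delta+c)/(P-c_o)\le L$ and $h=\eta a$. ∎

*Lemma 2.* We use the identity $\delta_t=z_t-z_{t-1}+o_t-\ell_t$. Let $O_t$ be the least cost of serving $t$ slots and ending on, where a startup after slot $t$ is allowed.

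We show by induction that $O_t=\mathrm{OPT}_t+\beta-z_t$. This holds at $t=0$. If it holds at $t-1$, then
$$\mathrm{OPT}_t=\psi(\sigma(t),0)+\min\{\mathrm{OPT}_{t-1},O_{t-1}-\delta_t\}=\mathrm{OPT}_{t-1}+\psi(\sigma(t),0)-o_t,$$
and
$$O_t-\mathrm{OPT}_t=\min\{\beta,\ \beta-z_{t-1}-\delta_t+o_t\}=\beta-z_t.$$

Thus $(1-\gamma)\mathrm{OPT}_t$ has increment $\delta_t+c-(1-\gamma)o_t=z_t-z_{t-1}+\chi_t$. This proves the first identity.

The increment of $\mathrm{Cost}_t-\mathrm{OPT}_t$ is $o_t-y_t\delta_t+\beta(y_t-y_{t-1})^+$. For each of the four values of $(y_{t-1},y_t)$, it equals $r_t+y_t(\beta-z_t)-y_{t-1}(\beta-z_{t-1})$. This proves the second identity. ∎

## Appendix B. Proof of Theorem 1

**Lemma 3.** *For every curve and pulse:*

1. *$\varphi_t$ is nonincreasing, is constant for $t\ge m$, and satisfies $\varphi_m\le-g(m-1)$.*
2. *$V_s\ge V_{m-1}$ for $s\ge m$, and $V_{m-1}\le2\beta-g(m-1)$.*
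3. *If $s\ge1$ and $x_s=x_{s+1}$, then $V_s\ge V_{s+1}$.*
4. *If $U=z$ and $x_1=\beta$, then $V_0\ge V_1$.*

*Moreover, $\mathcal TA$ is nondecreasing and at most $2\beta$.*

*Proof.* If $x_{t+1}\ge0$, then $A(x_{t+1})\le A(x_t)$. Otherwise $A(x_{t+1})\le\mu(c-x_t)\le g+A(x_t)$, with equality for $t\ge m$. Together with $x_m>-c$, this proves item 1. Items 2–4 follow from item 1 and (4); note that $m\ge2$.

A pulse from $z$ is also a pulse from any $z'>z$, and none of its values $V_s$ decreases. Hence $\mathcal TA$ is nondecreasing. Item 2 gives the bound $2\beta$. ∎

Call $t$ a *checkpoint* if $t=0$ or a commitment ends at $t$. At a checkpoint, $y_t=0$ and $F_t+A(z_t)\le0$. By (3), it suffices to show that every checkpoint is followed by another.

Relabel a checkpoint as time $0$, and put $z=z_0$. Let $m\ge1$ be the next reset. It exists because demand is eventually zero.

Suppose that the test fails at every $s=0,\dots,m-1$. Let $E_s$ be the tested quantity minus $F_0$. Then
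$$E_s>-F_0\ge A(z)\qquad(0\le s<m).\tag{7}$$
If $m=1$, then $E_0=\mu\ell_1-g\le0$, contradicting (7). So $m\ge2$.

**Constructing a pulse.** Define
$$x_t=\max_{t\le j<m}z_j\quad(1\le t<m),\qquad x_t=-\ell_m-c(t-m)\quad(t\ge m).$$
Call $s\in[1,m)$ a *drop* if $x_s>x_{s+1}$. The index $m-1$ is a drop. At every drop $x_s=z_s$, so all steps of $x$ are at most $c$.

Let $U'=\sum_{t=1}^mo_t$ and $U=\min\{U',z\}$. If $U'>0$, then $x_1=\beta$. Hence $(U,x)$ is a pulse from $z$.

For the endpoint $e=\min\{s+W,m\}$ of the test at time $s$, we have
$$A(z_e)+\mu\ell_e-ge\le\varphi_{s+W}.\tag{8}$$
If $e<m$, this follows from $z_e\le x_e$ and $\ell_e=0$. If $e=m$, both sides equal $\varphi_m$.

**The values $V_s$ for $s\ge1$.** Let $s$ be a drop. Then $z_j<\beta$ for $s<j\le m$, so all overshoot occurs by time $s$, while the generator is on. There is no undershoot before $m$. The tested schedule therefore has regret $z+\beta-x_s$. By (8),
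$$E_s\le z+\beta-x_s-\mu\gamma U'+\varphi_{s+W}\le V_s .$$
Thus $V_s>A(z)$ at every drop. Lemma 3(3) extends this to all $1\le s<m$.

**The value $V_0$.** If $U=U'$, then (8) gives $E_0\le\theta U+\varphi_W=V_0$. Otherwise $U=z$ and $x_1=\beta$, so $V_0\ge V_1$. In both cases $V_0>A(z)$.

It follows that $\mathcal TA(z)>A(z)$, a contradiction. ∎

No upper bound on $\delta_t$ was used in this proof.

## Appendix C. Proofs of Theorem 2 and Proposition 1

*Theorem 2.* Suppose $R$ is accepted. By Lemma 3, the $A_k$ are curves bounded by $2\beta$, so they increase pointwise to a curve $A^*$. For a fixed pulse from $z$, the quantity $\min_{s<m}V_s$ involves finitely many values of the curve. Under $A_k$ it is at most $A_{k+1}(z)$. Passing to the limit gives $\mathcal TA^*\le A^*$. By Theorem 1, GUARD$(R,A^*)$ is $R$-competitive for every capacity.

Let $\bar R$ be the optimal ratio for the capacity with $b=\beta$. Theorem 7(b) gives $\bar R>1$, and staying off gives $\bar R<1/\gamma$. Acceptance implies $\bar R\le R$. By Theorem 7(a) with $n=1$, rejection implies $\bar R>R$. So $R$ is accepted exactly when $R\ge\bar R$.

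The upper bound in (6) follows. For the lower bound, let $R\uparrow\bar R$ in Theorem 7(a). ∎

*Proposition 1.* Put $\epsilon=1/M$. The constructions in Appendices B and H, with $n=1$, preserve the grid $\epsilon\beta\mathbb Z$. Hence rejection gives $\bar R>R$, and acceptance gives an $R$-competitive algorithm for grid inputs.

**Rounding.** Given an arbitrary input, round each partial sum of $\delta$ down to the grid. Run the grid algorithm on the resulting increments $\hat\delta_t\ge-c$. Use hats for costs on this input.

For a schedule with $J$ startups, the gain $\sum_t y_t\delta_t-\beta J$ changes by at most $\epsilon\beta J$. The cost of staying off does not increase. Hence $\widehat{\mathrm{OPT}}\le(1+\epsilon)\mathrm{OPT}$. Comparing the gains of the online schedule and an optimal schedule gives
$$\mathrm{Cost}-\mathrm{OPT}\le(R-1)\widehat{\mathrm{OPT}}+\epsilon R\,\widehat{\mathrm{OPT}}+\epsilon\,\mathrm{OPT}\le\big((1+\epsilon)^2R-1\big)\mathrm{OPT}.$$

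**Running time.** All values of the iterates are multiples of $\epsilon\beta/K^2$ in $[0,2\beta]$. The iteration therefore rejects or stabilizes in $O(M^2K^2)$ steps.

To test whether $\mathcal TA(z)\ge V$ for $V>0$, enumerate $U$, $x_m\in(-c,0]$ and $m\le1+2\beta/g\le1+2MK$. The bound on $m$ comes from Lemma 3(2). These choices fix $x_t$ for $t\ge m$. For $s=m-1,\dots,1$, set
$$x_s=\min\{\beta,\ x_{s+1}+c,\ z-\mu\gamma U+\beta-V+\varphi_{s+W}\}.$$

Suppose some pulse with these parameters has all $V_s\ge V$. By backward induction, the computed sequence dominates it, and so is positive before $m$. A second backward induction, using Lemma 3(1), shows that the computed sequence is nonincreasing. It is therefore itself a pulse with all $V_s\ge V$.

So it suffices to check polynomially many computed sequences. ∎

## Appendix D. Proof of Theorem 3

The stated $R$ solves $R^2-1=\kappa(1-\gamma R)$, so $1<R<1/\gamma$. Put $\Gamma=1+\mu+\theta=R+1$ and $k=(1+\mu)/\Gamma$. The equation becomes
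$$gW=\theta\beta/\Gamma=(1-k)\beta .$$
Since $cW\ge\beta$, we have $\mu\le\theta/\Gamma\le\frac12\le k$. It follows that $\mu(1+\mu)\le\theta(1-\mu)\le\theta^2$.

Let $H(x)=\max\{\beta-(1+\mu)x,\ k(\beta-x)\}$. Its slopes are at most $-k$, and
$$H(x/\Gamma)\le\beta-kx\qquad(0\le x\le\beta).\tag{9}$$
The first branch of $H$ gives equality in (9). For the second branch, it suffices that $(1+\mu)(\mu+\theta)\le\theta\Gamma$, which is $\mu(1+\mu)\le\theta^2$.

Fix a pulse from $z$. For $1\le t<m$, let $M_t=\min_{t\le s<m}(\beta-x_s+\varphi_{s+W})$.

**Step 1: $M_t\le H(x_t)-gt$.** We use backward induction. If $t+W\ge m$, then
$$\varphi_{t+W}=-\mu x_m-gm\le-\mu x_t-gt,$$
and the term $s=t$ gives the bound.

Otherwise put $x=x_t$ and $x'=x_{t+W}>0$. By induction,
$$M_t\le\min\{\beta-x+\theta x',\ H(x')\}-gW-gt .$$
If $x'\le x/\Gamma$, the first entry is at most $\beta-kx$. If $x'>x/\Gamma$, the second entry is at most $\beta-kx$ by (9). Hence $M_t\le k(\beta-x)-gt$.

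**Step 2: some $V_s$ with $s<m$ is at most $\theta z$.** If $m\le W$, then $V_0=\theta U+\varphi_m\le\theta z$.

Otherwise put $d=z-U\ge0$. If $x_W\le d+\beta/\Gamma$, then $V_0=\theta U+\theta x_W-gW\le\theta z$. If $x_W>d+\beta/\Gamma$, then (9) at $x=\beta$ gives $H(x_W)\le gW-kd$. By Step 1,
$$\min_{W\le s<m}V_s=z-\mu\gamma U+M_W\le\theta z+(\mu\gamma-k)d\le\theta z .$$

Thus $\mathcal TA\le A$, and Theorem 1 applies. ∎

## Appendix E. Proof of Theorem 4

We show that $F\le0$ at every reset. The generator is off at resets, so (3) then proves competitiveness. Consider consecutive resets, relabeled $0$ and $m$, with $F_0\le0$.

**Case 1: the generator starts.** Take $t$ and $s'$ as in Algorithm 2. There is no overshoot after the shutdown, so
$$F_m-F_t\le\beta-z_{s'}-\mu\big(c(m-t)-\ell_m\big).$$
If $s'=t$, then $c(m-t)-\ell_m\ge z_t\ge\zeta$, so the right side is at most $B(z_t)$.

If $s'>t$, then $m=s'+W$, and
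$$c(m-t)-\ell_m\ge z_t-z_{s'}+\max\{z_{s'},cw\}.$$
Since $z_{s'}+\mu(cw-z_{s'})^+\ge\zeta$, we again get $F_m-F_t\le B(z_t)$.

In both cases $F_m\le F_t+B(z_t)\le0$.

**Case 2: the generator stays off.** For $t<m$, let $U_t=\sum_{j=1}^to_j$ and $q_t=\sum_{j=1}^t\delta_j=z_t+U_t$. All tests fail, so
$$q_s-(1-\theta)U_t-gt+\beta-\zeta-\mu z_t>0\tag{10}$$
whenever $0\le s<t<m$, $t-s\le W$ and $z_t\ge\zeta$. Also
$$F_m-F_0\le\theta U_{m-1}-g(m-1).\tag{11}$$
So far we have used none of the hypotheses of the theorem.

The condition $R<1/\alpha$ is equivalent to $\nu<\theta$, and $S\ge0$ gives $\mu+\nu\le2$. Put
$$\Pi_t=\theta(q_t-\beta)-gt+\nu\beta .$$
We show by induction that $\Pi_t\le-\xi$ for $0\le t<m$.

*Before $z$ first reaches $\beta$.* Put $v=\beta-q_t>0$ and $v'=bt-q_t\ge0$. Then $-\Pi_t=(\theta-\nu)v+\nu v'$.

If $t=0$ or $z_t<\zeta$, then $v\ge\beta-\zeta$. Otherwise (10) reads
$$q_s-\beta+S+(\mu+\nu)v-\nu v'>0 .$$
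For $t\le W$, take $s=0$ to get $v>(\beta-S)/2$. For $t>W$, take $s=t-W$ and use $q_s\le bs=\beta-v+v'-bW$ to get $v+v'>bW-S$. In each case $-\Pi_t\ge\xi$.

*When $z_t=\beta$.* Since $\xi\ge0$, we have $\zeta\le\beta$ and $S\le\beta$. Inequality (10) reads $q_t-q_s<S+\Pi_t$.

If $t\le W$, then $s=0$ gives $q_t<S+(\theta-\nu)(q_t-\beta)\le q_t$, which is impossible. So we may take $s=t-W$, and
$$\Pi_t-\Pi_s=\theta(q_t-q_s)-gW<\theta\xi+\theta\Pi_t .$$
By induction, $(1-\theta)(\Pi_t+\xi)<0$. This excludes $\theta=1$ and otherwise gives $\Pi_t<-\xi$.

*At all other times.* Let $\tau<t$ be the last visit to $\beta$. Then $q_t\le q_\tau$, so $\Pi_t\le\Pi_\tau$. This completes the induction.

If $U_{m-1}=0$, then (11) gives $F_m\le0$. Otherwise let $\tau$ be the last visit to $\beta$. The right side of (11) is at most $\theta U_\tau-g\tau=\Pi_\tau-\nu\beta\le0$. This proves competitiveness.

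**Comparison with CHASEpp.** Let $w\ge1$ and $R=R_{\rm pp}<1/\alpha$. Equation (1) is equivalent to
$$2\beta-(\mu+\nu)\beta-2gw-\mu\gamma\lambda^*+(\mu-1)^+cw=0,$$
that is, $S=gw+\mu\gamma\lambda^*$. Hence $S\ge gw\ge\zeta>0$.

By (2), $\lambda^*\le S$. Therefore $\theta S\le gw$, and $S<gW/\theta<bW$.

If $\mu\ge1$, then $S<\beta$ by its definition. If $\mu<1$, then $\zeta=gw$, and adding the two expressions for $S$ gives
$$2S=(2-\mu-\nu)\beta+\mu\gamma\lambda^*<2\beta .$$

Thus $\xi>0$, and all hypotheses hold strictly at $R_{\rm pp}$. By continuity, they hold for some smaller $R$. ∎

## Appendix F. Proof of Theorem 5

Here $\theta=1$, $\mu=R-1\ge1$ and $\zeta=cw$. Put $G=gW$. Note that $N_0=1-\mu\le0$.

**Upper bound.** If $cw>\beta$, Theorem 3 gives $\bar R\le\sqrt2$. So assume $cw\le\beta$ and run GUARDlin$(R)$. By Case 1 of Appendix E and (11), it suffices to show that $z$ never reaches $\beta$ in Case 2.

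Suppose it first does so at a time in $(k'W,(k'+1)W]$. Let $i\le k'$ be the last index with $i=0$ or $q_{iW}<\zeta$. Since $\zeta\le G$, we have $q_{iW}-iG\le0$.

Put $k=k'-i$, $\pi_0=0$, and $\pi_j=q_{(i+j)W}$ for $1\le j\le k$. Then (10) gives
$$\pi_j+\beta-cw-(j+1)G>\mu\pi_{j+1}\quad(0\le j<k),\qquad\pi_k+\beta-cw-kG>\mu\beta .$$
Multiply the inequality with index $j$ by $\mu^j$ and add. Using $G\ge\mu cw$, we obtain $\beta N_k>cwD_k$. This is impossible for $k=0$, and it contradicts $cw\ge\beta\Omega(\mu)$ for $k\ge1$.

Hence GUARDlin$(R)$ is $R$-competitive for every capacity, and $\bar R\le R$.

**Lower bound.** Put $\omega=c(W+1)$. Define $\pi_0=0$ and
$$\mu\pi_{j+1}=\pi_j+\beta-\omega-(j+1)\mu\omega .$$
The same weighted sum shows that $\beta N_k>\omega D_k$ is equivalent to
$$\pi_k+\beta-\omega-k\mu\omega>\mu\beta.\tag{12}$$
By hypothesis, some $k$ satisfies (12). Take the least one; then $k\ge1$.

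We claim that $0<\pi_j<\beta$ for $1\le j\le k$. If $\pi_j\ge\beta$, then (12) holds at $j-1$. If $\pi_j\le0$, then $\pi_{j+i}\le\pi_i$ for all $i\ge0$, so (12) holds at $k-j$. Both contradict minimality.

Suppose $R$ is accepted, so that some curve satisfies $\mathcal TA\le A$. We show that $A(\pi_j)>jG$ for $j=k,\dots,0$, which contradicts $A(0)=0$.

For every pulse, $A(x)\ge\mu x^+-\mu x$ and $x_s\le x_{s+W}^++cW$. Since $\mu\ge1$, it follows that
$$V_s\ge z+\beta-cW-\mu\big(x_{s+W}+c(s+W)\big)\qquad(s\ge1).\tag{13}$$

From $z=\pi_k$, take $U=z$ and $x_t=\beta-c(t-1)$. By (12) and (13),
$$V_s\ge\pi_k+\beta-cW-\mu\beta-g>kG\qquad(s\ge1).$$
Also $V_0\ge V_1$. Hence $A(\pi_k)>kG$.

From $z=\pi_j$ with $j<k$, take $U=0$ and $x_t=\pi_{j+1}-c(t-W)^+$. By induction, $V_0=A(\pi_{j+1})-G>jG$. By (13),
$$V_s\ge\pi_j+\beta-cW-\mu\pi_{j+1}-G>jG\qquad(s\ge1).$$
Hence $A(\pi_j)>jG$.

So $R$ is rejected, and $\bar R>R$. ∎

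## Appendix G. Proof of Theorem 6

Let $f_t(C)$ be the least cost in slot $t$ when capacity $C$ is available, excluding running and startup costs. As the value of a linear program, $f_t$ is convex and nonincreasing. Put
$$C_i=L_1+\dots+L_i,\qquad d_{i,t}=f_t(C_{i-1})-f_t(C_i)\ge0 .$$
Layer $i$ is the single-generator instance with $\delta_t=d_{i,t}-c$.

Lemma 1, applied with capacity $C_N$, shows that
$$Z=\sum_t\Big(f_t(0)-\sum_i\frac{d_{i,t}}{1-\gamma}\Big)\ge0 .$$

For any set $I$ of running generators,
$$f_t(0)-\sum_{i\le|I|}d_{i,t}\ \le\ f_t\Big(\sum_{i\in I}L_i\Big)\ \le\ f_t(0)-\sum_{i\in I}d_{i,t}.$$
The left inequality uses monotonicity, and the right one uses convexity.

Replacing $I$ by $\{1,\dots,|I|\}$ in every slot does not increase the number of startups. Hence $\mathrm{OPT}\ge Z+\sum_i\mathrm{OPT}^{(i)}$. The online cost is at most $Z+\sum_i\mathrm{Cost}^{(i)}$. Theorem 1 now gives the upper bound.

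For the lower bound, the inputs of Appendix H have demand at most $L_1$. On these inputs, it costs no more to run only generator 1 whenever any generator runs. So the single-generator bound applies. ∎

## Appendix H. Proof of Theorem 7

### H.1 Part (a)

Fix a deterministic algorithm with a finite competitive ratio. The adversary builds the input in rounds. We first treat $n=1$.

**One round.** Suppose the round begins at level $z$, and take a pulse from $z$ with $x_1\ge z$. Number the slots of the round from 1, and play
$$\delta_1=x_1-z+U\in[0,\beta],\qquad\delta_t=x_t-x_{t-1}\in[-c,0]\quad(t\ge2).$$
These values are feasible by Lemma 1. We have $z_t=x_t^+$ and $o_1=U$, and the total undershoot through slot $t$ is $(-x_t)^+$.

Let $s+1$ be the first slot of the round in which the algorithm is off. It exists, because staying on forever under zero demand has unbounded cost. When making this decision, the algorithm has seen only slots up to $s+W$.

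The adversary ends the round at slot $s+W$ and chooses the next pulse immediately. Every round has at least $W$ slots, so all predictions shown are correct.

Replace the algorithm's schedule in the round by the one that is on in slots $1,\dots,s$ and off afterwards. This only switches off slots with $\delta_t\le0$. Each startup of the new schedule corresponds to a distinct startup of the old one, made after the first off slot of the preceding round, or after time 0. So the cost does not increase.

From now on, $F$ is the balance of the modified schedule. For $s\ge1$, the regret in the round is
$$z+(-x_s)^++\beta-x_s^+=z+\beta-x_s .$$
For $s=0$ it is $U$. If $z'$ is the final level, then for any curve $A$,
$$\text{increase of }F\text{ in the round}=V_s-A(z').\tag{14}$$

**Claim.** *From level $z$, for any $v<A_k(z)$, the adversary can increase $F$ by more than $v$ in at most $k$ rounds.*

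For $k=0$ we have $v<0$, and no round is needed. Let $k\ge1$. If $v<A_{k-1}(z)$, use induction.

Otherwise choose a pulse whose values under $A_{k-1}$ satisfy
$$V_s>v\ge A_{k-1}(z)\ge0\qquad\text{for all }s\ge0.\tag{15}$$
Such a pulse exists by (5) and Lemma 3(2). It has $x_1\ge z$, since otherwise $U=0$ and $V_0=\varphi_W\le\varphi_1\le A_{k-1}(z)$.

Play this pulse. By (14), the remaining target $v-V_s+A_{k-1}(z')$ is less than $A_{k-1}(z')$. Induction proves the claim.

Since $R$ is rejected, $A_k(z)\ge A_k(0)>0$ for some $k$ and all $z$. Apply the claim repeatedly with $v=A_k(0)/2$. This yields $F>\mu\beta+1$ within a number of rounds bounded independently of the algorithm. The adversary then ends the input with zero demand.

**General $n$.** Split the first slot of each round into $n$ slots, each with value $\delta_1/n\le b$. Regard the original slot as on if the algorithm is on in any of these $n$ slots. In that case, running in all of them costs no more.

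The last of these $n$ decisions sees exactly as far as the original first decision. Hence the strategy above applies unchanged. Splitting preserves $\mathrm{Cost}-\mathrm{OPT}$ for the modified schedule and adds $(n-1)c$ of credit per round.

Call a round *long* if its pulse has $m>W$. A long round has credit at least $cW$. A round that starts at level 0 is long, since otherwise $V_0=\varphi_m\le0$, contradicting (15). A round that is not long ends at level 0. Since the first round starts at level 0, at least half of the rounds are long.

Let $Q$ be the total credit before splitting, and put $\Lambda=1+2(n-1)/W$. There are at most $2Q/(cW)$ rounds. By Lemma 2,
$$(1-\gamma)\mathrm{OPT}\le\Lambda(\beta+Q),$$
and therefore
$$\mathrm{Cost}-\mathrm{OPT}\ge F+\mu Q>1+\mu(\beta+Q)\ge1+\frac{R-1}{\Lambda}\,\mathrm{OPT}.$$

Finally, (15) and Lemma 3(2) give $m<1+2\beta/g$ in every round, and demand is zero after slot $m$ of the round. So OPT is bounded independently of the algorithm. The additive term 1 then gives the strict inequality $R^*>1+(R-1)/\Lambda$. ∎

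### H.2 Part (b)

Each round begins at level $0$ or $\beta$. The adversary first moves $z$ monotonically to $\beta/2$, using $n$ or $\lceil\beta/(2c)\rceil$ slots respectively. It then plays $w$ slots with $\delta=0$. The algorithm chooses its status in the last moving slot without seeing beyond these $w$ slots.

- If it is on, the adversary continues with $\lceil\beta/c\rceil$ slots of zero demand. The algorithm either stops at a level at most $\beta/2$, or stays on through undershoot at least $\beta/2$.
- If it is off, the adversary continues with $n$ slots of value $\beta/n$. The algorithm either starts at a level at least $\beta/2$, or stays off through overshoot $\beta/2$.

In both cases the round ends at level $0$ or $\beta$ and has regret at least $\beta/2$. The first and last parts each have credit at most $cn+\beta/2$, and the middle part has credit $cw$.

After $J$ rounds, Lemma 2 gives
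$$\mathrm{Cost}-\mathrm{OPT}\ge J\beta/2,\qquad(1-\gamma)\mathrm{OPT}\le\beta+J\big(c(w+2n)+\beta\big).$$
Letting $J\to\infty$ proves the bound. ∎
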